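\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\Rh}{\hat{R}_S}
\newcommand{\Rsrc}{R^{\mathrm{src}}}
\newcommand{\hsrc}{h^{\mathrm{src}}}
\newcommand{\Radh}{\hat{\mathfrak{R}}_S}
\newcommand{\eps}{\varepsilon}

\title{Optimal Rates for Transferring from Auxiliary Hypotheses}
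\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner that receives source hypotheses from other tasks and fits a linear correction to them by regularized empirical risk minimization. The loss is non-negative, $H$-smooth, bounded by $M$ and possibly non-convex. The regularizer is $\sigma$-strongly convex in an arbitrary norm and has weight $\lambda$. Kuzborskij and Orabona gave a generalization bound with leading term $\Rsrc K/\sqrt m$, where $K=H/(\sigma\lambda)$ and $\Rsrc$ is the target risk of the source. We determine the worst-case generalization gap up to universal constants. At confidence $1-e^{-\eta}$, and whenever $\Rsrc\ge M\eta/m$, it is the smaller of $M$ and
\[
\Rsrc\sqrt{\frac{K\Lambda}{m}}+\Rsrc\frac{K\Lambda}{m}+\sqrt{\frac{\Rsrc M\eta}{m}},
\qquad
\Lambda=\log\Big(e+\frac{\min\{K,M/\Rsrc\}}{1+K/m}\Big).
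\]
The general theory of optimistic rates gives $\log^3m$ in place of $\Lambda$. Our lower bound holds for the output of the algorithm itself. We also obtain the sharp rate when the source weights are learned from the same sample, a bound for unbounded losses, and a faster excess risk rate.
\end{abstract}

\section{Introduction}

A learner with few labeled examples often has access to predictors that were trained for other purposes. In Hypothesis Transfer Learning (HTL) these \emph{source} hypotheses are all that remains of the earlier tasks. A common way to use them on a new \emph{target} task is to form a weighted combination and to add a linear correction, trained with a penalty that keeps it small. If the combination is already accurate, little has to be learned, and the training error should be a good estimate of the risk.

\citet{KO14} quantified this intuition for all non-negative $H$-smooth losses, convex or not, and all $\sigma$-strongly convex regularizers. Let $\lambda$ be the regularization parameter, $K=H/(\sigma\lambda)$, and $\Rsrc$ the risk of the source combination on the target task. Their bound on the generalization gap with $m$ examples has leading term $\Rsrc K/\sqrt m$, so it tends to zero only if $\lambda\gg1/\sqrt m$. The optimistic rates of \citet{SST10}, applied to a suitable sublevel set of the regularizer, give the leading term $\Rsrc\sqrt{K\log^3(m)/m}$. This is better in $K$ and worse in $m$. Here we find the true rate.

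\textbf{Our contributions.}
We prove a high-probability bound with leading term $\Rsrc\sqrt{K\Lambda/m}$, where $\Lambda\le\log(e+\min\{K,M/\Rsrc\})$ and $M$ bounds the loss. We then construct problems on which every minimizer of the regularized objective has a gap of this size. The two bounds match up to universal constants, jointly in $m$, $K$, $M$, $\Rsrc$ and the confidence parameter $\eta$, throughout the range $\Rsrc\ge M\eta/m$. The upper bound also covers smaller source risks and vanishes linearly with $\Rsrc$, and one form of it needs no bound on the loss. We extend both bounds to source weights chosen on the training set, and we improve the excess risk rate of \citet{KO14} from $m^{-1/4}$ to $m^{-1/2}$. The main tool is a bound with a single logarithm on the local Rademacher complexity of smooth losses of linear predictors.

Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:def} and~\ref{sec:problem} set up the problem. We state and discuss the results in Section~\ref{sec:main}, prove them in Section~\ref{sec:proofs}, and list what remains open in Section~\ref{sec:conc}.

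\section{Related Work}
\label{sec:related}

\citet{KO13} identified the target risk of the source as the quantity that governs HTL, in a stability analysis of least squares. The extension by \citet{KO14} is the work closest to ours, and we adopt its setting. \citet{Du17} studied transfer through transformation functions in nonparametric regression. \citet{AS23} bounded the expected gap for convex classification losses with a Hilbert norm penalty. For convex smooth losses and a Euclidean penalty, stability gives an expected gap of order $\Rsrc K/m$ when $K\le m$ \citep[Corollary~13.7]{SB14}. These stability arguments need convexity, which the setting of \citet{KO14} does not provide.

Without convexity, the benchmark is Theorem~1 of \citet{SST10}. It applies to any hypothesis class and pays a factor $\log^3m$ on the squared Rademacher complexity. A single logarithm is known in two special cases. For the quadratic function on the unit ball of a $2$-uniformly convex space, \citet{GMPT08} obtained $\log m$, at the price of additional powers of the convexity constant. For Euclidean halfspaces, \citet{LS25} proved a tight margin bound whose logarithm, like ours, depends on the training error. It compares the classification error with the larger empirical margin error, whereas we compare the same loss on both sides, in any norm. The corresponding lower bound of \citet{GKL20} shows that \emph{some} halfspace generalizes badly. We use its idea of placing the errors on under-sampled points. In addition, we have to make the algorithm choose such a hypothesis.

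Our complexity bound combines several known ideas. \citet{Zhang02} derived covering numbers of linear classes from mistake bounds of online algorithms. \citet{Bourgain14} and \citet{HR17} analyzed subsampled Fourier matrices by splitting a square into dyadic layers, each with its own approximation. For the same problem, \citet{BIK26} used entropic mirror descent with a potential common to all scales. We use this common-potential device with a general regularizer. For general smooth losses we let the approximations locate only the supports of the layers, and we handle the values on each support by contraction.

\section{Definitions}
\label{sec:def}

Weight vectors lie in a finite-dimensional space with norm $\|\cdot\|$, and inputs satisfy $\|\bx\|_\star\le1$ in the dual norm. The dimension enters none of the bounds. The training set $S=\{(\bx_i,y_i)\}_{i=1}^m$ is drawn i.i.d.\ from the target distribution. The risk, the empirical risk and the \emph{generalization gap} of a hypothesis $h$ are
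\[
R(h)=\E\,\ell(h(\bx),y),\qquad \Rh(h)=\frac1m\sum_{i=1}^m\ell(h(\bx_i),y_i),\qquad \Delta(h)=R(h)-\Rh(h).
\]
For a function $f$ of the example $z=(\bx,y)$, we likewise write $R(f)$, $\Rh(f)$ and $\Delta(f)$ for its mean, its sample mean and their difference. We call $h$ \emph{$M$-bounded} if $\ell(h(\bx),y)\le M$ for every example. The value $M=\infty$ is allowed and imposes no condition.

\medskip\noindent\textbf{$H$-smooth loss function.}
For each $y$, the map $t\mapsto\ell(t,y)$ is non-negative on $\reals$ and has an $H$-Lipschitz derivative.

\medskip\noindent\textbf{Strongly convex regularizer.}
The function $\Omega$ is lower semicontinuous with values in $[0,\infty]$, $\Omega(\bzero)=0$, and for all $\bu,\bv$ and $a\in(0,1)$,
\[
\Omega(a\bu+(1-a)\bv)\le a\Omega(\bu)+(1-a)\Omega(\bv)-\frac\sigma2a(1-a)\|\bu-\bv\|^2 .
\]

With independent uniform signs $\eps_i$, the empirical Rademacher complexity of a class $\sL$ is
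\[
\Radh(\sL)=\E_\eps\sup_{f\in\sL}\frac1m\sum_{i=1}^m\eps_if(z_i).
\]
The letters $C$ and $c$ denote positive universal constants that may change from line to line. Suprema are assumed to be measurable.

\section{Transferring from Auxiliary Hypotheses}
\label{sec:problem}

Given source hypotheses $\hsrc_1,\dots,\hsrc_n$ and weights $\bbeta\in\reals^n$, let
\[
\hsrc_{\bbeta}=\sum_{i=1}^n\beta_i\hsrc_i,\qquad h_{\bw,\bbeta}(\bx)=\langle\bw,\bx\rangle+\hsrc_{\bbeta}(\bx),\qquad \Rsrc=R(\hsrc_{\bbeta}).
\]

\noindent\textbf{Regularized Empirical Risk Minimization (ERM).}
For $\lambda>0$, the algorithm returns $h_{\hw,\bbeta}$ with
\begin{equation}\label{eq:erm}
\hw\in\operatorname*{argmin}_{\bw}\big\{\Rh(h_{\bw,\bbeta})+\lambda\Omega(\bw)\big\}.
\end{equation}
A global minimizer may be hard to find when the loss is not convex. Our upper bounds on the gap need only that $h_{\hw,\bbeta}$ is \emph{admissible}, meaning that
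\begin{equation}\label{eq:adm}
\Rh(h_{\hw,\bbeta})+\lambda\Omega(\hw)\le\Rh(\hsrc_{\bbeta}).
\end{equation}
This holds for every minimizer, and for every iterate of a descent method started at $\bw=\bzero$. Throughout, we write
\[
\kappa=\frac H\sigma,\qquad K=\frac\kappa\lambda,\qquad
\Lambda(K,r)=\log\Big(e+\frac{\min\{K,M/r\}}{1+K/m}\Big).
\]
Note that $1\le\Lambda(K,r)\le\log(e+\min\{K,M/r,m\})$.

\section{Main Results}
\label{sec:main}

We begin with source weights that are fixed before the sample is drawn. The first inequality below measures how much training adds to the gap of the source. The second bounds the gap in terms of $\Rsrc$ alone. It uses the following high-probability bound on the sample mean of a loss with mean at most $R$:
\begin{equation}\label{eq:rbar}
\bar r(R)=6\min\Big\{e^\eta R,\ R+\frac{M\eta}{m\log\big(e+M\eta/(mR)\big)}\Big\}\le6\Big(R+\frac{M\eta}m\Big).
\end{equation}

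\begin{theorem}\label{thm:upper}
Fix $\bbeta$, $\lambda>0$, $\eta\ge1$ and $M\in(0,\infty]$, and let $\hsrc_{\bbeta}$ be $M$-bounded. Put
\[
D(r)=K\Lambda(K,r)+\eta\min\{K,M/r\}.
\]
\begin{enumerate}
\item[(i)] Let $r>0$ satisfy $r\ge\Rsrc$. With probability at least $1-e^{-\eta}$, if $\Rh(\hsrc_{\bbeta})\le r$, then every admissible $M$-bounded $h_{\hw,\bbeta}$ satisfies
\begin{equation}\label{eq:main1}
\big|\Delta(h_{\hw,\bbeta})-\Delta(\hsrc_{\bbeta})\big|\le Cr\Big(\sqrt{\frac{D(r)}m}+\frac{D(r)}m\Big).
\end{equation}
\item[(ii)] Let $M<\infty$ and $\bar r=\bar r(\Rsrc)$. With probability at least $1-e^{-\eta}$, every admissible $M$-bounded $h_{\hw,\bbeta}$ satisfies
\begin{equation}\label{eq:main2}
R(h_{\hw,\bbeta})\le\Rh(h_{\hw,\bbeta})+\min\Big\{\Rsrc,\sqrt{\frac{6\Rsrc M\eta}m}\Big\}+C\bar r\Big(\sqrt{\frac{D(\bar r)}m}+\frac{D(\bar r)}m\Big),
\end{equation}
where the last term is zero if $\Rsrc=0$.
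\end{enumerate}
\end{theorem}

The next theorem shows that this is the exact worst-case behavior of the algorithm. Define
\[
\Gamma(K,r)=r\sqrt{\frac{K\Lambda(K,r)}m}+r\,\frac{K\Lambda(K,r)}m+\sqrt{\frac{rM\eta}m}.
\]

\begin{theorem}\label{thm:sharp}
Let $H,\sigma,\lambda>0$, $\eta\ge2$ and $M\eta/m\le r\le M<\infty$.
\begin{enumerate}
\item[(i)] If $\hsrc_{\bbeta}$ is fixed and $M$-bounded and $\Rsrc\le r$, then with probability at least $1-e^{-\eta}$, every admissible $M$-bounded hypothesis has $\Delta(h_{\hw,\bbeta})\le C\min\{M,\Gamma(K,r)\}$.
\item[(ii)] For $\Omega=\frac\sigma2\|\cdot\|_2^2$ and $\hsrc_{\bbeta}=0$, there are an $H$-smooth loss with values in $[0,M]$ and a distribution with $\Rsrc\le r$ for which the following holds. With probability greater than $e^{-\eta}$, we have $\Rh(\hsrc_{\bbeta})\le r$ and every minimizer in~\eqref{eq:erm} has $\Delta(h_{\hw,\bbeta})\ge c\min\{M,\Gamma(K,r)\}$.
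\end{enumerate}
\end{theorem}

The size of $\bbeta$ has played no role so far. It matters when the weights are tuned on $S$, and its whole effect is to increase $K$. As in \citet{KO14}, we also write $\Omega$ for a $\sigma$-strongly convex regularizer on $\reals^n$, and we scale the sources so that $\|(\hsrc_1(\bx),\dots,\hsrc_n(\bx))\|_\star\le1$.

\begin{theorem}\label{thm:beta}
Let $M<\infty$, $r>0$, $\rho\ge0$, $\eta\ge1$ and $K_\rho=K+\kappa\rho/r$. With probability at least $1-e^{-\eta}$, simultaneously for all $\bbeta$ with $\Omega(\bbeta)\le\rho$ and $\Rh(\hsrc_{\bbeta})\le r$, every admissible $M$-bounded $h_{\hw,\bbeta}$ satisfies
\[
|\Delta(h_{\hw,\bbeta})|\le C\Big(\Gamma(K_\rho,r)+\frac{M\eta}m\Big).
\]
Conversely, let $\eta\ge2$ and $M\eta/m\le r\le M$. Then there is a problem with loss in $[0,M]$ in which, with probability greater than $e^{-\eta}$, some such $\bbeta$ makes every minimizer in~\eqref{eq:erm} have gap at least $c\min\{M,\Gamma(K_\rho,r)\}$.
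\end{theorem}

Our last result concerns the excess risk.

\begin{theorem}\label{thm:excess}
Fix $\bbeta$, $\tau>0$, $\eta\ge1$, $M<\infty$, and a comparator $\bw^\star$ with $\Omega(\bw^\star)\le\tau$. Put
\[
r=6\Big(\Rsrc+\frac{M\eta}m\Big),\qquad V=\kappa\tau\log\Big(e+\frac Mr\Big)+M\eta,\qquad \mathcal E=\sqrt{\frac{rV}m}+\frac Vm .
\]
Let $\hw$ solve~\eqref{eq:erm} with $\lambda=2C_0\mathcal E/\tau$, where $C_0$ is a suitable universal constant. Suppose that $\hsrc_{\bbeta}$, $h_{\bw^\star,\bbeta}$ and $h_{\hw,\bbeta}$ are $M$-bounded. Then, with probability at least $1-e^{-\eta}$,
\[
R(h_{\hw,\bbeta})-R(h_{\bw^\star,\bbeta})\le4C_0\mathcal E .
\]
\end{theorem}

\subsection{Implications}

\textbf{\emph{An unhelpful source.}}
If $\Rsrc$ is of order $M$, then $\Lambda$ is a constant, and the worst-case gap has order $M\min\{1,\sqrt{(K+\eta)/m}\}$. With the other parameters fixed, it tends to zero if and only if $\lambda m\to\infty$. The sufficient conditions given by \citet{KO14} and \citet{SST10} are $\lambda\sqrt m\to\infty$ and $\lambda m/\log^3m\to\infty$, respectively.

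\textbf{\emph{A helpful source.}}
As $\Rsrc$ decreases, the cost of training decreases almost in proportion, and the logarithm grows until it reaches $\log(e+K)$ at most. For example, take $\eta=2$, $\Rsrc=M/K$ and $2\le K\le m/2$. The worst-case gap is then at least $c\Rsrc\sqrt{K\log(K)/m}$, so no bound with $\Lambda$ replaced by a constant is valid.

\textbf{\emph{A nearly perfect source.}}
Since $\bar r\le6e^\eta\Rsrc$ and $D(\bar r)\le K(\log(e+K)+\eta)$, the bound on the gap in~\eqref{eq:main2} is $\scO(\Rsrc)$ as $\Rsrc\to0$ with the other parameters fixed. The bound~\eqref{eq:ko} below also vanishes in this limit, but only as $1/\log(1/\Rsrc)$.

\textbf{\emph{The fast regime.}}
For fixed $K$, $M$ and $\eta\ge2$, Theorem~\ref{thm:sharp} shows that the worst-case gap is $\scO(1/m)$ exactly when the source risk is $\scO(1/m)$.

\subsection{Comparison to Earlier Bounds for Transfer Learning}

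For $K\ge1$ and $\Omega(\bbeta)\le\rho$, the main theorem of \citet{KO14} states that with probability at least $1-e^{-\eta}$,
\begin{equation}\label{eq:ko}
\Delta(h_{\hw,\bbeta})=\scO\bigg(\frac{\Rsrc K}{\sqrt m}+\sqrt{\frac{\Rsrc\kappa\rho K}m}+\frac{M\eta}{m\log\big(1+\sqrt{M\eta/u}\big)}\bigg),
\end{equation}
where $u=\Rsrc(m+K\sqrt m)+\sqrt{\Rsrc m\kappa\rho K}$. Their statement assumes that the output is $M$-bounded. Their proof uses this bound on a class that also contains the source combination, and we have made that assumption explicit.

Let $x=M\eta/(m\Rsrc)$. Since $u\ge m\Rsrc$ and $\log(1+\sqrt x)\le\min\{\sqrt x,\log(e+x)\}$, the last term of~\eqref{eq:ko} is at least both $\sqrt{\Rsrc M\eta/m}$ and $M\eta/(m\log(e+x))$. There are three cases.
\begin{itemize}
\item If $x\le1$, then~\eqref{eq:main2} gives $\scO(\Gamma(K,\Rsrc))$. The term in $\rho$ disappears, and $K/\sqrt m$ becomes $\sqrt{K\Lambda/m}+K\Lambda/m$. This is never larger in order, and it is polynomially smaller when $K$ and $m$ are large. At $\lambda=m^{-1/2}$, for instance, \eqref{eq:ko} does not tend to zero, while the true rate is $m^{-1/4}$.
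\item If $x>1$ and $D(\bar r)\le m$, then~\eqref{eq:main2} gives $\scO(\bar r)$, which is at most a constant times the last term of~\eqref{eq:ko} alone.
\item If $x>1$ and $D(\bar r)>m$, then~\eqref{eq:main2} can exceed~\eqref{eq:ko}. This cannot be avoided: Appendix~\ref{app} gives an example in this range where~\eqref{eq:ko} fails for every universal constant.
\end{itemize}

In the range of Theorem~\ref{thm:sharp}, one can also apply Theorem~1 of \citet{SST10} to the $M$-bounded hypotheses with $\Omega(\bw)\le12r/\lambda$. The result is $\Gamma(K,r)$ with $\log^3m$ in place of $\Lambda$. Since $\Lambda\le\log(e+m)$, we save at least two of the three logarithms, and all three when $K$ or $M/r$ is bounded. For the excess risk, the leading term in \citet{KO14} has order $m^{-1/4}$, against $m^{-1/2}$ in Theorem~\ref{thm:excess}.

\subsection{Choosing the Source Weights in Practice}

\citet{KO14} suggested choosing $\bbeta$ by minimizing an empirical version of their bound, assuming that $\Rh(\hsrc_{\bbeta})$ converges uniformly. Theorem~\ref{thm:beta} gives such a criterion without that assumption. Take a union bound over $r=2^jM/m$ for $0\le j\le\lceil\log_2m\rceil$, which replaces $\eta$ by $\eta+\log(2+\log_2m)$. For every $M$-bounded source combination with $\Omega(\bbeta)\le\rho$, the bound then holds at a level $r\le2\Rh(\hsrc_{\bbeta})+M/m$ that is computed from the data.

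\section{Technical Results and Proofs}
\label{sec:proofs}

Theorem~\ref{thm:dev} turns a bound on local Rademacher complexities into a bound on the gap, and Theorem~\ref{thm:rad} supplies the complexity bound. Lemma~\ref{lem:blocks} contains the hard problem for the lower bounds. We assemble these in Section~\ref{sec:assemble}.

\subsection{Localized Generalization Bound}

We need two standard concentration results.

\begin{lemma}\label{lem:single}
Let $0\le f\le M$, $R(f)\le R$, $R>0$ and $\eta\ge1$. Each of the following fails with probability at most $e^{-\eta}/6$:
\[
\Rh(f)\le\bar r(R),\qquad \Delta(f)\le\sqrt{\frac{6RM\eta}m},\qquad -\Delta(f)\le\sqrt{\frac{6RM\eta}m}+\frac{2M\eta}m .
\]
\end{lemma}
\begin{proof}
The last two are the lower-tail Chernoff bound and Bernstein's inequality at failure probability $e^{-3\eta}\le e^{-\eta}/6$. If the minimum in~\eqref{eq:rbar} is its first argument, the first claim is Markov's inequality. Otherwise put $x=M\eta/(mR)$ and $y=1+x/\log(e+x)$. Then $\sqrt{e+x}\le\sqrt e+x/\sqrt{e+x}\le\sqrt e\,y$, so $\log(6y/e)\ge\frac12\log(e+x)$. The Chernoff bound gives
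$\Prob(\Rh(f)>6yR)\le(e/(6y))^{6ymR/M}\le e^{-3\eta}$.
\end{proof}

\begin{lemma}[{\citealp[Theorem~6.10]{BLM13}}]\label{lem:conc}
Let $X=\sup_{\mathbf a\in T}\sum_i\eps_ia_i$, where $T\subset\reals^m$ lies in the Euclidean ball of radius $\varrho$ about the origin. Then $\Prob(X>\E X+t)\le e^{-t^2/(8\varrho^2)}$ for all $t\ge0$.
\end{lemma}

The next proof uses classical symmetrization and peeling; see \citet{BBM05} for localization in general. Subtracting a reference function lets us use the oscillation $b$ of the class in place of a bound on the loss.

\begin{theorem}\label{thm:dev}
Let $r,W,b>0$ and $\eta\ge1$. Let $\sL$ be a class of non-negative functions with $|\sqrt f-\sqrt g|\le2\sqrt b$ pointwise for all $f,g\in\sL$. Suppose that for every sample $S$ and every $s\ge r+W/m$,
\begin{equation}\label{eq:local}
\Radh\big(\{f\in\sL:\Rh(f)\le s\}\big)\le\sqrt{sW/m}.
\end{equation}
\begin{enumerate}
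\item[(i)] Fix $f_0\in\sL$ with $R(f_0)\le r$, and let $V=W+b\eta$. With probability at least $1-e^{-\eta}$, if $\Rh(f_0)\le r$, then all $f\in\sL$ with $\Rh(f)\le r$ satisfy $|\Delta(f)-\Delta(f_0)|\le C(\sqrt{rV/m}+V/m)$.
\item[(ii)] Suppose that $b\le M$ and $f\le M$ for all $f\in\sL$, and let $V=W+M\eta$. With probability at least $1-e^{-\eta}$, all $f\in\sL$ with $\Rh(f)\le r$ satisfy $|\Delta(f)|\le C(\sqrt{rV/m}+V/m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Write $\bar f=f-f_0$. The assumption on the square roots gives
\begin{equation}\label{eq:var}
\bar f^{\,2}\le8b(f+f_0).
\end{equation}
It also gives $f\le2f_0+8b$, so all means are finite. Fix $s\ge r+W/m$ and $\zeta\ge1$, and put $a=\sqrt{s(W+b\zeta)/m}$. Let $E(s,\zeta)$ be the event that $\Rh(f_0)\le s$ and some $f\in\sL$ has
\[
R(f)\le s,\qquad \Rh(f)\le s,\qquad |\Delta(\bar f)|>C_1a .
\]
We show that $\Prob(E(s,\zeta))\le e^{-\zeta}$ if $C_1$ is a large enough universal constant.

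Let $S'=\{z_i'\}$ be an independent copy of $S$. Given $S\in E(s,\zeta)$, fix a witness $f$. By~\eqref{eq:var}, $\E\bar f^{\,2}\le16bs$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ over $S'$,
\[
\hat R_{S'}(f+f_0)\le8s\quad\text{and}\quad|\hat R_{S'}(\bar f)-R(\bar f)|\le8a .
\]
Let $\sL'=\{f\in\sL:\Rh(f+f_0)+\hat R_{S'}(f+f_0)\le10s\}$. This class does not change when $z_i$ and $z_i'$ are exchanged. Therefore
\[
\Prob(E(s,\zeta))\le2\,\Prob\Big(\sup_{f\in\sL'}\Big|\frac1m\sum_i\eps_i\big(\bar f(z_i')-\bar f(z_i)\big)\Big|>(C_1-8)a\Big).
\]
Condition on $S,S'$ with $\sL'$ non-empty. Consider the four suprema over $\sL'$ of $\pm\frac1m\sum_i\eps_i\bar f(z_i)$ and $\pm\frac1m\sum_i\eps_i\bar f(z_i')$. Each has mean at most $\sqrt{10sW/m}$ by~\eqref{eq:local}, because the term in $f_0$ has mean zero. By~\eqref{eq:var}, Lemma~\ref{lem:conc} applies to each with $\varrho^2=80bs/m$. So each exceeds $Ca$ with probability at most $e^{-\zeta}/8$, and $C_1=2C+8$ suffices.

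Now let $s_j=2^jC_2(r+V/m)$ and $\zeta_j=\eta+j+1$ for $j\ge0$, where $C_2=32C_1^2\ge8$. With probability at least $1-e^{-\eta}$, none of the events $E(s_j,\zeta_j)$ occurs. Suppose this is so, and let $\Rh(f_0)\le r$ and $\Rh(f)\le r$. Take the least $j$ with $R(f)\le s_j$. Since $W+b\zeta_j\le(j+2)V$ and $j+2\le2^{j+1}$,
\[
|\Delta(\bar f)|\le C_1\sqrt{s_j(j+2)V/m}\le s_j/4 .
\]
It follows that $R(f)=\Rh(f)+\Delta(f_0)+\Delta(\bar f)\le2r+s_j/4\le s_j/2$. By minimality $j=0$, and the first inequality in the last display is the required bound.

(ii) Let $R_*=\inf_{f\in\sL}R(f)$, fix $f_0$ with $R(f_0)\le R_*+r$, and put $r'=6(R_*+r+M\eta/m)$. Apply Lemma~\ref{lem:single} to $f_0$, and apply part (i) with $r'$ and $\eta+1$. With probability at least $1-e^{-\eta}$, every $f$ with $\Rh(f)\le r$ then has
\[
|\Delta(f)|\le C\big(\sqrt{r'V/m}+V/m\big).
\]
If such an $f$ exists, then $R_*\le r+|\Delta(f)|$, and so $r'\le12r+C\sqrt{r'V/m}+CV/m$. This implies $r'\le C(r+V/m)$, which we substitute in the last display.
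\end{proof}

\subsection{Local Rademacher Complexity of the Smooth Loss Class}

Let $\Omega^\star(\bth)=\max_{\bv}\{\langle\bv,\bth\rangle-\Omega(\bv)\}$, and let $\bv(\bth)$ be the unique maximizer. Then $\Omega^\star(\bzero)=0$, and strong convexity gives \citep{KST12}
\begin{equation}\label{eq:dual}
\Omega(\bu)\ge\frac\sigma2\|\bu\|^2,\qquad
\Omega^\star(\bth+\bth')\le\Omega^\star(\bth)+\langle\bv(\bth),\bth'\rangle+\frac{\|\bth'\|_\star^2}{2\sigma}.
\end{equation}
A non-negative $H$-smooth $\phi$ satisfies $0\le\phi(t-\phi'(t)/H)\le\phi(t)-\phi'(t)^2/(2H)$, so $\sqrt\phi$ is $\sqrt{H/2}$-Lipschitz. Hence, if $\Omega(\bu),\Omega(\bu')\le\tau$ and $\|\bx\|_\star\le1$,
\begin{equation}\label{eq:osc}
\Big|\sqrt{\phi(\langle\bu,\bx\rangle)}-\sqrt{\phi(\langle\bu',\bx\rangle)}\Big|\le2\sqrt{\kappa\tau}.
\end{equation}
The following weighted contraction bound is also the basis of the analysis in \citet{KO14}.

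\begin{lemma}\label{lem:contr}
If each $F_i:\reals\to\reals$ is $L_i$-Lipschitz and $\|\bx_i\|_\star\le1$, then
\[
\E\sup_{\Omega(\bu)\le\tau}\sum_i\eps_iF_i(\langle\bu,\bx_i\rangle)\le\Big(\frac{2\tau}\sigma\sum_iL_i^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\bth=\sum_i\eps_iL_i\bx_i$. By contraction \citep[Lemma~26.9]{SB14}, the left side is at most $\E\sup_{\Omega(\bu)\le\tau}\langle\bu,\bth\rangle\le(\tau+\E\Omega^\star(a\bth))/a$ for every $a>0$. Adding the terms of $\bth$ one at a time in~\eqref{eq:dual} gives $\E\Omega^\star(a\bth)\le a^2\sum_iL_i^2/(2\sigma)$. Optimize over $a$.
\end{proof}

Applied directly to the loss, this lemma charges each example for the largest loss that any hypothesis suffers on it. A hypothesis with small empirical risk, however, has a large loss on few examples. We will describe those examples by a short code and apply the lemma to them alone.

\begin{theorem}\label{thm:rad}
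Let $\phi_1,\dots,\phi_m$ be non-negative and $H$-smooth, and let $\|\bx_i\|_\star\le1$. Let $r,\tau>0$, $A=\kappa\tau$ and $b=\min\{A,M\}$. Suppose that every $\bu$ in a non-empty set $U$ satisfies
\[
\Omega(\bu)\le\tau,\qquad\max_i\phi_i(\langle\bu,\bx_i\rangle)\le M,\qquad\frac1m\sum_i\phi_i(\langle\bu,\bx_i\rangle)\le r .
\]
Then
\[
\E\sup_{\bu\in U}\frac1m\sum_{i=1}^m\eps_i\phi_i(\langle\bu,\bx_i\rangle)\le C\sqrt{\frac{rA\log(e+b/r)}m}.
\]
\end{theorem}
\begin{proof}
There are finitely many sign patterns, so we may assume that $U$ is finite. Dividing the losses by $r$, we may assume $r=1$. Passing to the variable $\sqrt H\bu$ and the regularizer $\kappa\Omega(\cdot/\sqrt H)$, we may also assume $H=\sigma=1$ and $\tau=A$.

\emph{Step 1: layers.}
Let $a_i=\min_{\bu\in U}\sqrt{\phi_i(\langle\bu,\bx_i\rangle)}$, and for every vector $\bv$ put $\chi_i(\bv)=\big(\sqrt{\phi_i(\langle\bv,\bx_i\rangle)}-a_i\big)_+$. This is a $1$-Lipschitz function of $\langle\bv,\bx_i\rangle$. On $U$ we have, using~\eqref{eq:osc} for the last bound,
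\[
\phi_i=a_i^2+2a_i\chi_i+\chi_i^2,\qquad\sum_ia_i^2\le m,\qquad\sum_i\chi_i^2\le m,\qquad\chi_i\le2\sqrt b .
\]
By Lemma~\ref{lem:contr}, the terms $a_i^2+2a_i\chi_i+\min\{\chi_i,5\}^2$ contribute at most $C\sqrt{mA}$ to $\E\sup_U\sum_i\eps_i\phi_i$. This finishes the proof if $b\le1$. Otherwise, choose the integer $J\ge1$ with $2^{J-1}<\sqrt b\le2^J$, let $s_t=2^{J-t}$, and define
\[
g_j(y)=\min\{y,10s_j\}^2-\min\{y,5s_j\}^2\qquad(y\ge0,\ 1\le j\le J).
\]
The function $g_j$ is $20s_j$-Lipschitz, takes values in $[0,75s_j^2]$, and vanishes for $y\le5s_j$. On $U$, telescoping gives $\chi_i^2=\min\{\chi_i,5\}^2+\sum_jg_j(\chi_i)$. Let $\bu=\bu(\eps)\in U$ maximize $\sum_j\sum_i\eps_ig_j(\chi_i(\bu))$. Since $J\le C\log(e+b)$, it remains to prove
\begin{equation}\label{eq:goal}
\E\sum_{j=1}^J\sum_{i=1}^m\eps_ig_j(\chi_i(\bu))\le C\sqrt{mAJ}.
\end{equation}

\emph{Step 2: approximation with a common potential.}
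Let $\delta_t=16^{-J-t}$. Start from $\bth=\bzero$ and run stages $t=1,2,\dots$, never resetting $\bth$. In stage $t$, call an index $i$ \emph{violated} if $|\langle\bu-\bv(\bth),\bx_i\rangle|>s_t$. While more than $\delta_tm$ indices are violated, choose one of them uniformly at random and update
\[
\bth\leftarrow\bth+s_t\operatorname{sign}\big(\langle\bu-\bv(\bth),\bx_i\rangle\big)\,\bx_i .
\]
The potential $\Omega(\bu)+\Omega^\star(\bth)-\langle\bu,\bth\rangle$ is non-negative and is initially at most $A$. By~\eqref{eq:dual}, each update in stage $t$ lowers it by at least $s_t^2/2$. So every stage ends, and the numbers $k_t$ of updates satisfy $\sum_tk_ts_t^2\le2A$. Let $n_t=k_1+\dots+k_t$ and $q_t=s_t^2(1+\E n_t)$. Since $\sum_{t'\ge t}s_{t'}^2=\frac43s_t^2$ and $4^J<4A$,
\begin{equation}\label{eq:budget}
\sum_{t\ge1}q_t\le\frac{4A}3+\frac{8A}3=4A .
\end{equation}
Let $\bv_t$ be the value of $\bv(\bth)$ at the end of stage $t$, and let $B_t$ be the set of indices violated at that moment. Then $|B_t|\le\delta_tm$. In particular, $B_t$ is empty for large $t$, so $\langle\bv_t,\bx_i\rangle\to\langle\bu,\bx_i\rangle$ for every $i$.

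\emph{Step 3: covering the support of each layer.}
For $1\le j\le J$ and $t>j$, define
\[
P_{j,j}=\{i:\chi_i(\bv_j)>2s_j\},\qquad
P_{j,t}=\{i:|\langle\bv_t-\bv_{t-1},\bx_i\rangle|>3s_t\}\setminus\bigcup_{j\le t'<t}P_{j,t'} .
\]
For fixed $j$ these sets are disjoint. If $i$ lies in none of them, then $\chi_i(\bu)\le2s_j+\sum_{t>j}3s_t=5s_j$. Hence
\begin{equation}\label{eq:split}
\sum_{i=1}^m\eps_ig_j(\chi_i(\bu))=\sum_{t\ge j}\ \sum_{i\in P_{j,t}}\eps_ig_j(\chi_i(\bu)).
\end{equation}
If $i\in P_{j,j}\setminus B_j$, then $\chi_i(\bu)>s_j$. For $t>j$ we have $P_{j,t}\subset B_{t-1}\cup B_t$, because $s_{t-1}+s_t=3s_t$. Therefore
\begin{equation}\label{eq:sizes}
\sum_{j=1}^Js_j^2|P_{j,j}|\le\frac43\sum_i\chi_i(\bu)^2+m\sum_{j=1}^Js_j^2\delta_j\le2m,\qquad|P_{j,t}|\le17\delta_tm\quad(t>j).
\end{equation}

\emph{Step 4: the cost of choosing the sets.}
For a deterministic set $P$ of indices, let
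\[
X(j,P)=\max_{\bu'\in U}\sum_{i\in P}\eps_ig_j(\chi_i(\bu')),\qquad
Z(j,P)=\frac{\big(X(j,P)-\E X(j,P)\big)_+}{75s_j^2\sqrt{|P|}},
\]
with $Z(j,\emptyset)=0$. Lemma~\ref{lem:contr} gives $\E X(j,P)\le20s_j\sqrt{2A|P|}$. Integrating the tail in Lemma~\ref{lem:conc} gives $\E\exp(Z(j,P)^2/16)\le2$. Let $Z_{j,t}$ be $Z(j,P)$ evaluated at the random set $P=P_{j,t}$. Then
\begin{equation}\label{eq:piece}
\sum_{i\in P_{j,t}}\eps_ig_j(\chi_i(\bu))\le Cs_j\sqrt{|P_{j,t}|}\,\big(\sqrt A+s_jZ_{j,t}\big).
\end{equation}

The \emph{transcript} $\omega_t$ lists the indices and signs of the updates in each of the first $t$ stages. It determines $\bv_1,\dots,\bv_t$, and hence $P_{j,t}$, without reference to $\bu$ or $\eps$. For a $t$-tuple $\omega$ of finite lists of index--sign pairs, with total length $n(\omega)$, let $\nu(\omega)=2^{-t}(4m)^{-n(\omega)}$. There are $2m$ pairs, so $\sum_\omega\nu(\omega)=1$. Each update in the first $t$ stages is uniform over more than $\delta_tm$ indices. Thus
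\[
\Prob(\omega_t=\omega\mid\eps)\le(\delta_tm)^{-n(\omega)}=\nu(\omega)e^{I(\omega)},\qquad I(\omega):=t\log2+n(\omega)\log(4/\delta_t).
\]
Consequently,
\[
\E\exp\Big(\frac{Z_{j,t}^2}{16}-I(\omega_t)\Big)\le\sum_\omega\nu(\omega)\,\E_\eps\exp\Big(\frac{Z(j,P_{j,t}(\omega))^2}{16}\Big)\le2 .
\]
By Jensen's inequality, $\E Z_{j,t}^2\le16(\log2+\E I(\omega_t))$, and so
\begin{equation}\label{eq:Z}
s_t^2\,\E Z_{j,t}^2\le C(J+t)q_t .
\end{equation}

\emph{Step 5: summation.}
We take expectations in~\eqref{eq:piece} and sum. By the Cauchy--Schwarz inequality, \eqref{eq:sizes}, \eqref{eq:Z} and~\eqref{eq:budget}, the terms with $t=j$ contribute at most
\[
C\Big(\E\sum_{j=1}^Js_j^2|P_{j,j}|\Big)^{1/2}\Big(\sum_{j=1}^J\big(A+s_j^2\,\E Z_{j,j}^2\big)\Big)^{1/2}
\le C\sqrt m\,\Big(JA+J\sum_{j=1}^Jq_j\Big)^{1/2}\le C\sqrt{mAJ}.
\]
For $t>j$ we use $s_j\le2^J$, $s_j\le2^ts_t$ and $q_t\le4A$. The term $(j,t)$ contributes at most
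\[
C\,2^J\,4^{-J-t}\sqrt m\cdot2^t\sqrt{(J+t)A}=C\,2^{-J-t}\sqrt{(J+t)mA}.
\]
The sum of these over $j\le J$ and $t\ge1$ is at most $C\sqrt{mA}$. With~\eqref{eq:split}, this proves~\eqref{eq:goal}.
\end{proof}

We will use the following consequence of Theorem~\ref{thm:rad} and~\eqref{eq:osc}. Fix a function $h_0$, and let $\sL$ be the loss class of the $M$-bounded hypotheses $\bx\mapsto\langle\bu,\bx\rangle+h_0(\bx)$ with $\Omega(\bu)\le\tau$. Then, for every $r>0$, this class satisfies the assumptions of Theorem~\ref{thm:dev} with
\begin{equation}\label{eq:W}
b=\min\{A,M\},\qquad W=CA\log\Big(e+\frac b{r+A/m}\Big),\qquad A=\kappa\tau .
\end{equation}
Indeed, we may take $C\ge1$, and then every level $s\ge r+W/m$ is at least $r+A/m$.

\subsection{A Hard Problem for Regularized ERM}

\begin{lemma}\label{lem:binom}
Let $t\ge0$ be an integer, $L>0$, $\xi=\sqrt{tL}+L$ and $p=(t+\xi)/m\le1/2$. Then $\Prob(\mathrm{Bin}(m,p)\le t)\ge e^{-8L}/4$.
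\end{lemma}
\begin{proof}
Call this probability $a$. The law $\mathrm{Bin}(m,t/m)$ has median $t$ \citep{KB80}. Its Kullback--Leibler divergence from $\mathrm{Bin}(m,p)$ is at most $m(p-t/m)^2/(p(1-p))\le2\xi^2/(t+L)\le4L$. The data processing inequality gives $\frac12\log(1/a)-\log2\le4L$.
\end{proof}

In the next construction the coordinates are divided into blocks. A non-convex loss forces the algorithm to activate one coordinate in each block. The choices have the same risk, so the algorithm prefers a coordinate whose cost is under-represented in the sample. The number of choices produces the logarithm.

\begin{lemma}\label{lem:blocks}
There is a universal constant $Q_0\ge2$ with the following property. Let $N=\min\{K,M/r\}$, and suppose that $Q:=N/(1+K/m)\ge Q_0$. For $\lambda\Omega=\frac12\|\cdot\|_2^2$ and $\hsrc_{\bbeta}=0$, there are a $K$-smooth loss with values in $[0,M]$ and a distribution with $\Rsrc=r$ such that, with probability at least $1/2$, every minimizer in~\eqref{eq:erm} satisfies
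\[
\Delta(h_{\hw,\bbeta})\ge cr\Big(\sqrt{\frac{K\Lambda(K,r)}m}+\frac{K\Lambda(K,r)}m\Big).
\]
\end{lemma}
\begin{proof}
\emph{Construction.} Set
\[
q=\lfloor Q^{1/4}\rfloor,\quad k=\Big\lceil\frac KN\Big\rceil,\quad\gamma^2=\frac r{4k},\quad\mu=\frac{K\gamma^2}{36},\quad
L=\frac{\log q}{16},\quad t=\Big\lfloor\frac mK\Big\rfloor,\quad\xi=\sqrt{tL}+L .
\]
By the choice of $Q_0$, we may assume that $q$ and $L$ exceed any given universal constant. Since $k\le2K/N$,
\begin{equation}\label{eq:room}
\min\{K,m\}/k\ge Q/2\ge q^4/2 .
\end{equation}
Let $\psi(v)$ equal $0$ for $v\le0$, $2v^2$ on $[0,\frac12]$, $1-2(1-v)^2$ on $[\frac12,1]$, and $1$ for $v\ge1$. Both $\psi(v)$ and $\psi(|v|)$ are $4$-smooth.

Divide the coordinates of $\reals^{kq}$ into $k$ blocks of size $q$. Within a block, write $\be_1,\dots,\be_q$ for the basis vectors and $w_1,\dots,w_q$ for the weights. With $p_1=1/(4kq)$ and $p_2=(t+\xi)/m$, each block carries the following examples.
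\[
\begin{array}{llll}
\text{label}&\text{input}&\text{probability}&\text{loss}\\[2pt]
1&\be_i,\ 1\le i\le q&p_1\text{ each}&\mu\sin^2(\pi w_i/\gamma)\\[2pt]
2&q^{-1/2}\sum_i\be_i&p_1&16kq\gamma^2\,\psi\big(2\,|\sum_iw_i/\gamma-1|\big)\\[2pt]
3&\be_i,\ 1\le i\le q&p_2\text{ each}&\mu\,\psi(3w_i/\gamma-1)
\end{array}
\]
Labels 1 and 2 have total probability at most $1/2$. By~\eqref{eq:room}, label 3 has total probability $kqp_2\le3(1+L)/q^3\le1/2$. The remaining mass goes to the input $\bzero$ with label 3, whose loss is zero.

As functions of the prediction, the three losses are smooth with constants $2\pi^2\mu/\gamma^2$, $256kq^2$ and $36\mu/\gamma^2$, all at most $K$. They are bounded by $\mu=Kr/(144k)\le M$. At $\bw=\bzero$ only label 2 has a non-zero loss, so $\Rsrc=4k\gamma^2=r$.

\emph{One block.}
The objective and the gap are sums over blocks. Fix a block and write its population objective as $F=G+T$. Here $G$ consists of $\frac12\|\bw\|_2^2$ and the contributions of labels 1 and 2, and $T$ is the contribution of label 3. Let $\hat F=\hat G+\hat T$ be the empirical version, and let $\hw$ minimize $\hat F$. The block contributes $F(\hw)-\hat F(\hw)$ to the gap. Put $G^*=\min G\le G(\gamma\be_1)=\gamma^2/2$.

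Suppose that $G(\bw)<4\gamma^2$. Label 2 then gives $|\sum_iw_i/\gamma-1|<1/2$. Since $\sin^2(\pi v)\ge4\operatorname{dist}(v,\mathbb Z)^2$, label 1 gives
\[
\operatorname{dist}(w_i/\gamma,\mathbb Z)^2<\frac{\gamma^2}{p_1\mu}=\frac{144kq}K\le\frac1{4q^2}\qquad\text{for all }i.
\]
So the integers nearest to the $w_i/\gamma$ sum to $1$, and some $w_i$ is at least $3\gamma/4$. Thus
\begin{equation}\label{eq:spike}
G(\bw)<4\gamma^2\quad\Longrightarrow\quad F(\bw)\ge G^*+\mu p_2 .
\end{equation}
A minimizer of $G$ also has $\|\bw\|_2\le\gamma$. Hence one of its coordinates is at least $3\gamma/4$ and all the others lie in $[-\gamma/4,\gamma/4]$. Let $c_i$ be the number of occurrences of $(\be_i,3)$ in $S$. By symmetry, for each $i$ there is a minimizer of $G$ at which $\hat T=\mu c_i/m$.

Let $\alpha$ be the largest relative deviation from $mp_1$ among the counts of the $q+1$ examples with labels 1 and 2. Then $|\hat G-G|\le\alpha G$ everywhere, and by~\eqref{eq:room},
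\[
\E\alpha^2\le\frac{q+1}{mp_1}\le\frac{16}{q^2}\min\Big\{1,\frac Km\Big\}.
\]
Call the block \emph{good} if $\alpha\le1/2$ and $\min_ic_i\le t$. Lemma~\ref{lem:binom} gives $\Prob(c_i\le t)\ge1/(4\sqrt q)$. Multinomial counts are negatively associated \citep{JP83}, so $\Prob(\min_ic_i>t)\le\prod_i\Prob(c_i>t)$. The block therefore fails to be good with probability at most $64/q^2+e^{-\sqrt q/4}\le1/8$.

In a good block,
\[
\hat F(\hw)\le(1+\alpha)G^*+\frac{\mu t}m\le\frac{3\gamma^2}4+\frac{\gamma^2}{36}<\gamma^2 .
\]
So $G(\hw)\le2\hat G(\hw)<2\gamma^2$, and~\eqref{eq:spike} yields $F(\hw)-\hat F(\hw)\ge\mu\xi/m-\alpha\gamma^2/2$.

For an arbitrary block, fix a minimizer $\bw^\circ$ of $F$. Then $F(\hw)-\hat F(\hw)\ge Y:=F(\bw^\circ)-\hat F(\bw^\circ)$. The losses are at most $\mu$ and $F(\bw^\circ)\le F(\bzero)=4\gamma^2$, so $\E Y^2\le4\mu\gamma^2/m=K\gamma^4/(9m)$. In all cases, then,
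\[
F(\hw)-\hat F(\hw)\ge\frac{\mu\xi}m\,\mathbf 1\{\text{good}\}-\Big(\frac{\alpha\gamma^2}2+|Y|\Big),\qquad
\E\Big[\frac{\alpha\gamma^2}2+|Y|\Big]\le\gamma^2\sqrt{\frac Km}.
\]

\emph{All blocks.}
Apply Markov's inequality twice. With probability at least $1/2$, at least half of the blocks are good and the subtracted terms sum to at most $4k\gamma^2\sqrt{K/m}$. Since $L\ge1$, we have $\xi\ge\sqrt{L(t+1)}\ge\sqrt{Lm/K}$, and also $\xi\ge L$. On this event,
\[
\Delta(h_{\hw,\bbeta})\ge\frac r4\bigg[\frac1{144}\Big(\sqrt{\frac{KL}m}+\frac{KL}m\Big)-4\sqrt{\frac Km}\,\bigg].
\]
For large $L$, the subtracted term is at most half of the first. Finally, $\Lambda(K,r)=\log(e+Q)\le CL$.
\end{proof}

\subsection{Proofs of Main Results}
\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Use~\eqref{eq:W} with $h_0=\hsrc_{\bbeta}$ and $\tau=r/\lambda$. Then $A=Kr$, $b=r\min\{K,M/r\}$ and $W=CrK\Lambda(K,r)$, so $W+b\eta\le CrD(r)$. If $\Rh(\hsrc_{\bbeta})\le r$, then~\eqref{eq:adm} gives $\Omega(\hw)\le\tau$ and $\Rh(h_{\hw,\bbeta})\le r$. Apply Theorem~\ref{thm:dev}(i), with $f_0$ the loss of $\hsrc_{\bbeta}$.

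(ii) If $\Rsrc=0$, then almost surely $\Rh(\hsrc_{\bbeta})=0$, so $\hw=\bzero$ and the gap is zero. Otherwise, apply part (i) with $r=\bar r$ and $\eta+1$. Combine it with the first two inequalities of Lemma~\ref{lem:single} and with $\Delta(\hsrc_{\bbeta})\le\Rsrc$. The failure probability is at most $(1/e+1/3)e^{-\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) We have $\bar r(r)\le12r$. Combine Lemma~\ref{lem:single} with Theorem~\ref{thm:upper}(i), applied with $12r$ and $\eta+1$. Since $rD(12r)\le rK\Lambda(K,r)+M\eta$ and $M\eta/m\le\sqrt{rM\eta/m}$, the gap is at most $C\Gamma(K,r)$. It is also at most $M$.

(ii) Substituting $\sqrt{\lambda\sigma}\,\bw$ for $\bw$, we may assume that $\lambda\Omega=\frac12\|\cdot\|_2^2$ and $H=K$. Write $\Gamma=\Gamma_1+\Gamma_2$ with $\Gamma_2=\sqrt{rM\eta/m}$. We give one problem with gap $c\Gamma_2$ and one with gap $c\min\{M,\Gamma_1\}$, and use whichever bound is larger.

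For $\Gamma_2$, take $t=\lfloor mr/(8M)\rfloor$ and $L=\eta/32$ in Lemma~\ref{lem:binom}, so that $p\le r/(4M)$. Let the loss equal $M$ on a label of probability $p$ and $0$ otherwise, whatever the prediction. Then $\Rsrc\le r$. With probability at least $e^{-\eta/4}/4>e^{-\eta}$, this label occurs at most $t$ times. In that case the empirical risk is at most $r$. Since $t+L\ge(t+1)/16$, the gap is at least
\[
\frac{M\xi}m\ge\frac Mm\sqrt{L(t+L)}\ge\frac{\Gamma_2}{64}.
\]

If $K<2Q_0$, then $\Gamma_1\le Cr/\sqrt m\le C\Gamma_2$. If $m<2Q_0$, then $\Gamma_2\ge M\eta/m\ge M/Q_0$. In both cases the first problem suffices. So let $K,m\ge2Q_0$, and put $r'=r/(2Q_0)$. Write $Q(K,r)$ for the quantity $Q$ of Lemma~\ref{lem:blocks}.

If $Q(K,r)\ge Q_0$, apply that lemma to $(K,r')$. As $Q(K,r')\ge Q(K,r)$, it gives a gap of at least $c\Gamma_1$. If $Q(K,r)<Q_0$, then $\Lambda(K,r)\le C$. Put $K'=\min\{K,mM/r\}$ and $N'=\min\{K',M/r'\}\ge2Q_0$. Then
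\[
\frac1{Q(K',r')}=\frac1{N'}+\max\Big\{\frac1m,\frac{K'r'}{mM}\Big\}\le\frac1{Q_0}.
\]
A $K'$-smooth loss is $K$-smooth, so the lemma applied to $(K',r')$ gives a gap of at least $cr'(\sqrt{K'/m}+K'/m)\ge c\min\{M,\Gamma_1\}$. In either case $\Rsrc=r'\le r/4$, so $\Rh(\hsrc_{\bbeta})\le r$ with probability at least $3/4$. The two events hold together with probability at least $1/4>e^{-\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Changing $K$ by a factor of at most two changes $\Lambda$ and $\Gamma$ by at most a constant factor. We use this in both directions.

Regard $(\bw,\bbeta)$ as one weight vector acting on the features $(\bx,\hsrc_1(\bx),\dots,\hsrc_n(\bx))$. For the norm $(2\|\bw\|^2+2\|\bbeta\|^2)^{1/2}$, these features have dual norm at most $1$, and $\Omega(\bw)+\Omega(\bbeta)$ is $\sigma/2$-strongly convex. By~\eqref{eq:adm}, the hypotheses in question have empirical risk at most $r$ and regularizer at most $r/\lambda+\rho$. Apply Theorem~\ref{thm:dev}(ii) and~\eqref{eq:W} with $h_0=0$ and $A=2rK_\rho$.

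For the converse, if $\kappa\rho/r\le K$, use Theorem~\ref{thm:sharp}(ii) with $\bbeta=\bzero$. Otherwise take the problem of Theorem~\ref{thm:sharp}(ii) for the regularization parameter $\lambda'=r/\rho$, for which $K_\rho/2\le\kappa/\lambda'\le K_\rho$. Multiply its inputs by a small $\iota>0$, and let the source hypotheses return the coordinates of the original input. Let $\bbeta$ minimize the original objective. On the event of Theorem~\ref{thm:sharp}(ii), we have $\Rh(\hsrc_{\bbeta})+\lambda'\Omega(\bbeta)\le r$, so $\bbeta$ meets both constraints, and $\Delta(\hsrc_{\bbeta})\ge c\min\{M,\Gamma(K_\rho,r)\}$. The correction satisfies $|\langle\hw,\bx\rangle|\le\iota\sqrt{2r/(\lambda\sigma)}$, and the loss is $\sqrt{2HM}$-Lipschitz. For small enough $\iota$, the gap of $h_{\hw,\bbeta}$ is therefore at least half of this lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:excess}]
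Write $\hat h=h_{\hw,\bbeta}$ and $h^\star=h_{\bw^\star,\bbeta}$. We may assume $R(h^\star)\le\Rsrc$, since otherwise $\bzero$ is a better comparator. For each $j\ge0$, apply Theorem~\ref{thm:dev}(ii) and~\eqref{eq:W} with $2^j\tau$ and $\eta+j+1$. For a universal constant $C_0$, this gives $|\Delta(h_{\bw,\bbeta})|\le C_02^j\mathcal E$ for all $M$-bounded hypotheses with $\Omega(\bw)\le2^j\tau$ and empirical risk at most $r$. Lemma~\ref{lem:single} gives $\Rh(h^\star)\le r$ and $\Rh(\hat h)\le\Rh(\hsrc_{\bbeta})\le r$. The total failure probability is at most $(\frac1{e-1}+\frac13)e^{-\eta}<e^{-\eta}$.

The least $j\ge0$ with $\Omega(\hw)\le2^j\tau$ satisfies $2^j\le1+2\Omega(\hw)/\tau$. By the optimality of $\hw$ and the choice of $\lambda$,
\[
R(\hat h)-R(h^\star)\le\lambda\tau-\lambda\Omega(\hw)+C_0\mathcal E\Big(1+\frac{2\Omega(\hw)}\tau\Big)+C_0\mathcal E=4C_0\mathcal E.\qedhere
\]
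\end{proof}

\section{Conclusions}
\label{sec:conc}

We have determined, up to universal constants, the worst-case generalization gap of regularized ERM with auxiliary hypotheses over all smooth losses and strongly convex regularizers, for source risks of at least $M\eta/m$. The cost of training is governed by $K\Lambda/m$, and learning the source weights adds $\kappa\rho/r$ to $K$.

Three questions are not settled here. Below $M\eta/m$, we prove an upper bound but no matching lower bound. Our hard problem uses a non-convex loss, so Theorem~\ref{thm:sharp} does not claim optimality among convex losses. Finally, we prove no lower bound to accompany the excess risk bound of Theorem~\ref{thm:excess}.

\appendix
\section{Additional Proofs}
\label{app}

The size of $\hw$ is controlled by the \emph{empirical} risk of the source, which on a rare sample can be far above $\Rsrc$. This is why~\eqref{eq:main2} involves $\bar r$. The following example shows that the distinction matters.

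\begin{claim}
There is no universal constant with which~\eqref{eq:ko} holds for all values of its parameters.
\end{claim}
\begin{proof}
Take $M=\lambda=\sigma=1$, $\Omega=\frac12\|\cdot\|_2^2$ on $\reals^{2m}$, $\bbeta=\bzero$ and $\rho=0$. Put $\gamma=1/m$, $\eta=\sqrt m$ and $p=2e^{-\eta}$, and let $\psi$ be as in the proof of Lemma~\ref{lem:blocks}. Each input $\be_i$ has probability $(1-p)/(2m)$ and loss $\psi(6w_i/\gamma)$. The input $\bx_0=(2m)^{-1/2}\sum_i\be_i$ has probability $p$ and a different label, with loss $\psi(3-3\sum_iw_i/(m\gamma))$. The loss is $144m^2$-smooth and $\Rsrc=p$, so the right side of~\eqref{eq:ko} tends to zero as $m\to\infty$.

With probability at least $p>e^{-\eta}$, the sample contains $\bx_0$. At least $m$ of the $\be_i$ are absent from the sample. Putting weight $\gamma$ on $m$ of them gives zero empirical risk and objective value $1/(2m)$. So every minimizer has empirical risk at most $1/(2m)$ and $\|\hw\|_2^2\le m\gamma^2$. Its loss at $\bx_0$ is below $1$, which forces $\sum_i\hat w_i>2m\gamma/3$. The coordinates below $\gamma/6$ contribute at most $m\gamma/3$ to this sum. By the Cauchy--Schwarz inequality, at least $m/9$ coordinates are at least $\gamma/6$. The gap is therefore at least $(1-p)/18-1/(2m)$, which does not tend to zero.
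\end{proof}

\end{document}
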